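\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\EDD}{E_p^{\rm D2D}}
\newcommand{\EDE}{E_p^{\rm D2E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{The cost of predicting in physical coordinates: sharp rates for deformation-based operator learning on varying domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deformation-based neural operator reads the source term of a PDE on a standard domain and predicts the solution either on that domain (D2D) or in physical coordinates (D2E). Xiao, Jin and Tang proved that both subframeworks converge, and recommended D2E for the regularity of its predictions. We determine the cost of this choice for the Poisson equation with sources in $H^s$, in terms of the number $p$ of branch--trunk terms. There are three main results. (1) On smooth domains in dimension $d=2,3$ whose deformations satisfy a generic rank condition, for example ellipsoids, the optimal MIONet error has exact order $p^{-(s+2)/d}$ for D2D and $p^{-(s+2)/(2d)}$ for D2E. Thus D2E needs the square of the number of terms. This obstruction lives in phase space and is invisible to Kolmogorov widths. (2) On Lipschitz star domains in any dimension $d\ge2$, the best error of $p$ trunk functions in physical coordinates, with predictions bounded by $\Lambda$ on the enclosing box, has exact order $p^{-(s+2)/d}+(p\log(\Lambda p))^{-3/(2d)}+p^{-3/(2(d-1))}$. The lower bound holds for every deformation, encoder and branch net. (3) On these domains the optimal exponent of polynomially bounded D2E-MIONets is $\min\{s+2,3\}/(2d)$. In the plane, D2D with a smoothed deformation achieves twice this exponent for every $s$, and its predictions are regular inside the domain.
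\end{abstract}

\section{Introduction}

Neural operators such as DeepONet \cite{deeponet} and MIONet \cite{mionet} write the solution of a PDE as a sum of $p$ trunk functions, with coefficients supplied by branch nets. When the domain changes from one problem to the next, one has to decide in which coordinates these functions live. Geo-FNO \cite{geofno}, DIMON \cite{dimon} and the method of \cite{xjt0} pull both the data and the solution back to a standard domain. Xiao, Jin and Tang \cite{xjt} call this the D2D subframework and introduce an alternative, D2E. Here the data are still pulled back, while the trunk is evaluated at the physical point and is left free outside the domain. They prove that both subframeworks converge, without rates. They also observe that D2D inherits the kinks of the deformation, and conclude that D2E is the better choice overall. This raises the question of whether the two subframeworks have the same approximation power.

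The available theory does not answer it. Harbrecht and Schwab \cite{hs} obtain expression rates for pulled-back solutions on affine-parametric families of shapes, and Han et al.\ \cite{han} bound the error of kernel layers on varying boundaries. These are upper bounds. The known lower bounds for neural operators mostly come from the dimension of the trunk space \cite{lmk}, or concern the worst operator in a large class \cite{ls,ws}. In model reduction, transported snapshots have been observed to compress better than extended ones \cite{kbr}, and widths for parameter-dependent spaces are formalized in \cite{eor}. A lower bound for D2E faces two further difficulties. On smooth domains its trunk space is as good as that of D2D, so no width can separate them. Moreover, D2E may choose any extension of the solution, so a bound for one particular extension is not enough.

\textbf{Contributions.} This work proves the following.
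\begin{itemize}
\item We attach to a family of deformations an integer $m\le2d$, computed from first derivatives at one point, and show that no D2E-MIONet converges faster than $p^{-(s+2)/m}$ (Theorem \ref{thm:phase}). The source branch may be nonlinear and the extension is arbitrary.
\item For smooth families with $m=2d$ and $d=2,3$, we find the exact orders of both subframeworks. D2E needs the square of the number of terms that D2D needs (Theorem \ref{thm:square}).
\item On the Lipschitz star domains of \cite{xjt}, we determine up to constants how much the free extension can gain, as a function of its size (Theorem \ref{thm:law}). It can remove one full dimension from the rate, but only by growing exponentially.
\item We find the optimal D2E exponent on these domains, and show that a smoothed D2D model has a strictly larger exponent and no interior kinks (Theorem \ref{thm:star}).
\end{itemize}

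Several tools are borrowed. Bounding a separation rank by the almost orthogonality of oscillatory functions follows H\"ormander \cite{hormander} and Engquist and Zhao \cite{ez}. The D2D estimate used for comparison combines wavelet compression \cite{bcr,dhs}, the boundary layer analysis of Dahlke and DeVore \cite{dd}, and Savar\'e's translation argument \cite{savare}. The exponent $3/(2(d-1))$ is the adaptive rate of \cite{dd} on a single Lipschitz domain. The smoothed deformation is a polar form of the Dahlberg--Kenig--Stein map, see \cite{kp}. Trade-offs between accuracy and stability are known in other approximation problems \cite{ptk,ah}. Our proof of such a trade-off uses successive decoding from information theory \cite{ct}.

Section \ref{sec:setup} defines the approximation problem. Section \ref{sec:general} states the general results, and Section \ref{sec:examples} treats star domains and further examples. Section \ref{sec:conclusions} concludes. The longer proofs are in the appendices.

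\section{Problem setup}\label{sec:setup}

Let $d\ge2$, and let $U$ be a class of Lipschitz domains contained in a fixed compact subset of an open cube $V\subset\R^d$. For $\Omega\in U$, let $u_\Omega=G_\Omega f_\Omega\in H_0^1(\Omega)$ solve
\begin{equation}
\begin{cases}-\Delta u=f&\text{in }\Omega,\\ u=0&\text{on }\partial\Omega.\end{cases}
\end{equation}
Fix $s\ge0$ and give $H^s(\Omega)$ the norm of restrictions from $H^s(\R^d)$. The set of inputs is
\[
K_s:=\{f_\Omega:\ \Omega\in U,\ \norm{f_\Omega}_{H^s(\Omega)}\le1\}.
\]
A deformation system consists of bijections $\D[\Omega]:\Omega_0\to\Omega$ from a standard domain $\Omega_0$. As in \cite{xjt}, a MIONet with $p$ terms is
\begin{equation}\label{eq:mionet}
\hat{\mathcal H}(f_\Omega)=\sum_{j=1}^p g_j(\Omega)\,\ell_j(f_\Omega\circ\D[\Omega])\,w_j .
\end{equation}
For D2D, $w_j\in L^2(\Omega_0)$ and the prediction is $\hat{\mathcal H}(f_\Omega)\circ\D[\Omega]^{-1}$. For D2E, $w_j\in L^2(V)$ and the prediction is $\hat{\mathcal H}(f_\Omega)|_\Omega$. Whenever \eqref{eq:mionet} is used, we assume that composition with $\D[\Omega]$ and its inverse preserves $L^2$.

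\begin{definition}[optimal errors]
We write $\EDD$ and $\EDE$ for the infimum of
\[
\sup_{f_\Omega\in K_s}\norm{u_\Omega-u_\Omega^{\rm pred}}_{L^2(\Omega)}
\]
over all functions $g_j:U\to\R$, all Borel functionals $\ell_j$ on $L^2(\Omega_0)$ and all $w_j$. We write $\EDE(\Lambda)$ when the model must also satisfy $\norm{\hat{\mathcal H}(f_\Omega)}_{L^2(V)}\le\Lambda$ on $K_s$.
\end{definition}

\begin{definition}[extension width]
For $0<\Lambda\le\infty$,
\[
W_p(\Lambda):=\inf_{\substack{Y\subset L^2(V)\\ \dim Y\le p}}\ \sup_{f_\Omega\in K_s}\ \inf_{\substack{w\in Y\\ \norm{w}_{L^2(V)}\le\Lambda}}\norm{u_\Omega-w}_{L^2(\Omega)} .
\]
\end{definition}

The extension width bounds from below the error of any model that combines $p$ fixed functions of the physical point, however it computes the coefficients. In particular $\EDE(\Lambda)\ge W_p(\Lambda)$.

The number $p$ is the common output width of the branch and trunk nets. The case $s=0$ is the natural one for the hybrid iterative method \cite{him}, which feeds residuals to the model.

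\begin{remark}
The lower bounds below apply to networks of any size. In the upper bounds for \eqref{eq:mionet}, the $\ell_j$ are bounded and linear, and the $g_j$ are matrix entries of the solution operator. In the examples of Section \ref{sec:examples} these entries depend continuously on $\Omega$. On compact classes, universal approximation \cite{mionet,xjt} then replaces $g_j,\ell_j,w_j$ by networks with finite encoders, without changing $p$. We do not estimate the sizes of these networks.
\end{remark}

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,s,U,V$ and $\D$. They never depend on $p$, $\Lambda$ or the input. A single domain already limits the rate.

\begin{lemma}\label{lem:single}
Each of $\EDD$, $\EDE$ and $W_p(\infty)$ is $\gtrsim p^{-(s+2)/d}$.
\end{lemma}
\begin{proof}
Fix $\Omega\in U$. The predictions on $\Omega$ lie in a space of dimension at most $p$. Place $p+1$ disjoint translates of a smooth bump of width $h\asymp p^{-1/d}$ in $\Omega$. Their span contains a function $u\ne0$ orthogonal to all predictions, and $\norm{\Delta u}_{H^s}\lesssim h^{-s-2}\norm{u}_{L^2}$.
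\end{proof}

\section{General rates for the two subframeworks}\label{sec:general}

\subsection{A lower bound for the extended solution space}

A D2E model has to solve the equation and also carry the result from standard to physical coordinates. The second task moves both the position and the wave vector of an oscillating source. The next assumption counts the independent ways in which it does so.

\begin{assumption}[rank assumption]\label{ass:rank}
The class $U$ contains domains $\Omega_t$, for $t$ near $0$ in $\R^m$, with the following properties. The map $\varphi_t(y):=\D[\Omega_t](y)$ is $C^\infty$ in $(t,y)$ near some point $(0,y_0)$ with $y_0\in\Omega_0$, and $\nabla\varphi_0(y_0)$ is invertible. With $v_i:=\partial_{t_i}\varphi_t|_{t=0}$, there is $\eta\in\R^d\setminus\{0\}$ such that the vectors
\begin{equation}\label{eq:jets}
\big(v_i(y_0),\ \nabla(\eta\cdot v_i)(y_0)\big)\in\R^{2d},\qquad i=1,\dots,m,
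\end{equation}
are linearly independent.
\end{assumption}

For a family with at least $2d$ parameters, the case $m=2d$ asks only that one determinant be nonzero. This is an open and dense condition on the fields $v_i$. Nothing is required of the deformation away from $y_0$.

\begin{theorem}[phase space lower bound]\label{thm:phase}
Under Assumption \ref{ass:rank}, for every $d\ge2$ and $s\ge0$,
\[
\EDE\gtrsim p^{-(s+2)/m}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:phase}.
\end{proof}

\subsection{An upper bound for the deformed solution space}

Write $\delta(x):=\dist(x,\partial\Omega_0)$.

\begin{assumption}[interior regularity assumption]\label{ass:regular}
The domain $\Omega_0$ is bounded and Lipschitz, and the domains in $U$ have uniformly bounded Lipschitz character. The maps $\D[\Omega]$ are uniformly bi-Lipschitz and smooth in $\Omega_0$, with $|\nabla^k\D[\Omega]|\le C_k\delta^{1-k}$ for all $k\ge1$.
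\end{assumption}

\begin{assumption}[smoothness assumption]\label{ass:smooth}
Assumption \ref{ass:regular} holds, $\partial\Omega_0$ is $C^\infty$, and $|\nabla^k\D[\Omega]|\le C_k$ for all $k\ge1$.
\end{assumption}

\begin{theorem}[rates for D2D]\label{thm:d2d}
Let $d\in\{2,3\}$ and $s\ge0$. Under Assumption \ref{ass:smooth}, $\EDD\lesssim p^{-(s+2)/d}$. Under Assumption \ref{ass:regular},
\[
\EDD\lesssim p^{-\gamma_D},\qquad \gamma_D:=\min\Big\{\frac{s+2}{d},\ \frac{3}{2(d-1)}\Big\}.
\]
The trunk functions can be taken of class $C^k$ for any prescribed $k$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:d2d}.
\end{proof}

\subsection{D2D versus D2E}

\begin{theorem}[square law]\label{thm:square}
Let $d\in\{2,3\}$ and $s\ge0$. Suppose that Assumption \ref{ass:smooth} holds, and that Assumption \ref{ass:rank} holds with $m=2d$. There is a constant $\Lambda_0$ such that, for $\Lambda_0\le\Lambda\le\infty$,
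\begin{equation}
\EDD\asymp W_p(\Lambda)\asymp p^{-\frac{s+2}{d}},\qquad \EDE(\Lambda)\asymp p^{-\frac{s+2}{2d}} .
\end{equation}
The statements about $W_p$ and $\EDE$ hold for all $d\ge2$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:single} and Theorems \ref{thm:phase} and \ref{thm:d2d}, only the upper bounds for $W_p$ and $\EDE$ remain. Take piecewise polynomials of a fixed degree larger than $s+2$ on a grid of size $h$. Let $P$ and $Q$ be the orthogonal projections onto their restrictions in $L^2(\Omega_0)$ and $L^2(V)$. Both have rank $O(h^{-d})$. Let $\mathcal E_\Omega$ be Stein's extension operator, which is uniformly bounded on $L^2$ and $H^{s+2}$. Elliptic regularity gives $\norm{(I-Q)\mathcal E_\Omega u_\Omega}_{L^2(V)}\lesssim h^{s+2}$, and this bounds $W_p$.

Put $D=\D[\Omega]$, $J=|\det\nabla D|$ and $\hat f=f_\Omega\circ D$. For $\phi\in L^2(\Omega)$,
\[
\big|\ip{G_\Omega((\hat f-P\hat f)\circ D^{-1})}{\phi}\big|
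=\big|\ip{(I-P)\hat f}{(I-P)(J\cdot(G_\Omega\phi)\circ D)}\big|\lesssim h^s\,h^2\norm{\phi}_{L^2}.
\]
Hence $Q\mathcal E_\Omega G_\Omega((P\hat f)\circ D^{-1})$ is within $Ch^{s+2}$ of $\mathcal E_\Omega u_\Omega$ in $L^2(V)$. Written in bases of the ranges of $P$ and $Q$, it is a bounded model \eqref{eq:mionet} with $O(h^{-2d})$ terms.
\end{proof}

Accuracy $\varepsilon$ thus takes $n\asymp\varepsilon^{-d/(s+2)}$ terms with D2D and about $n^2$ terms with D2E. The order for D2E is that of storing a full $n\times n$ matrix for each domain, although $O(n)$ trunk functions in physical coordinates approximate all solutions.

\section{Theoretical examples}\label{sec:examples}

\subsection{Lipschitz star domains}

Let $S$ be the unit sphere and fix any $L>0$. In this subsection $V=(-4,4)^d$, and $U$ consists of the domains
\begin{equation}\label{eq:star}
\Omega=c_\Omega+\{\rho\theta:\ \theta\in S,\ 0\le\rho<b(\theta)\},\qquad |c_\Omega|\le1,\quad \tfrac12\le b\le2,\quad {\rm Lip}(b)\le L,
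\end{equation}
where $c_\Omega$ is the centroid. This is the class of \cite[Section 4.1]{xjt}, with normalized position and size.

\textbf{The value of the free extension.} The first result involves no deformation.

\begin{theorem}[accuracy versus size of the extension]\label{thm:law}
Let $d\ge2$ and $s\ge0$. There is $\Lambda_0\ge2$ such that, for all $p\ge1$ and $\Lambda_0\le\Lambda\le\infty$,
\begin{equation}\label{eq:law}
W_p(\Lambda)\asymp p^{-\frac{s+2}{d}}+\big(p\log(\Lambda p)\big)^{-\frac{3}{2d}}+p^{-\frac{3}{2(d-1)}} .
\end{equation}
The middle term is zero for $\Lambda=\infty$. The last two terms remain lower bounds for one constant source and domains centered at the origin.
\end{theorem}
\begin{proof}
The lower bound is proved in Appendix \ref{app:lower} and the upper bound in Appendix \ref{app:upper}.
\end{proof}

For smooth sources, the exponent is therefore $3/(2d)$ if $\Lambda$ is polynomial in $p$. The order $p^{-3/(2(d-1))}$ is reached exactly when $\log(\Lambda p)\gtrsim p^{1/(d-1)}$.

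\textbf{Deformation systems.} Let $\Omega_0=B(0,1)$ and $\theta=x/|x|$. The radial system of \cite{xjt} is
\[
\D^{\rm rad}[\Omega](x):=c_\Omega+b(\theta)x .
\]
To smooth it, take an even mollifier $\zeta\ge0$ of integral one, supported in the unit ball. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,\frac14]$ and $\chi=1$ on $[\frac12,1]$. With $\kappa=1/(8+8L)$, set
\begin{gather*}
b_t(\theta):=\int b\Big(\frac{\theta-tz}{|\theta-tz|}\Big)\zeta(z)\,dz,\\
\D^{\rm sm}[\Omega](x):=c_\Omega+\Big(\tfrac12+\chi(|x|)\big(b_{\kappa(1-|x|)}(\theta)-\tfrac12\big)\Big)x .
\end{gather*}
Both systems are affine in $(c_\Omega,b)$ and continuous for the uniform norm, as \cite{xjt} requires.

\begin{lemma}\label{lem:systems}
Both systems are uniformly bi-Lipschitz and satisfy Assumption \ref{ass:rank} with $m=2d$. The system $\D^{\rm sm}$ satisfies Assumption \ref{ass:regular}.
\end{lemma}
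\begin{proof}
The function $b(y/|y|)$ is $2L$-Lipschitz on $|y|\ge\frac12$. Hence $|\partial_tb_t|\le2L$, and the derivatives of $b_t(\theta)$ of order $k\ge1$ in $(t,\theta)$ are $O(t^{1-k})$. This gives the derivative bounds in Assumption \ref{ass:regular}. Both maps have the form $\rho\theta\mapsto c_\Omega+R(\rho,\theta)\theta$, with $R(0,\theta)=0$, $R(1,\theta)=b(\theta)$ and
\[
\tfrac14\le\tfrac12-2L\kappa\le\partial_\rho R\lesssim1,\qquad |R(\rho,\theta)-R(\rho,\theta')|\lesssim\rho|\theta-\theta'| .
\]
They are therefore uniformly bi-Lipschitz bijections onto $\Omega$.

For Assumption \ref{ass:rank}, take $b=1+t_1+\sum_{i=2}^dt_i\theta_1\theta_i$ and $c_\Omega=(t_{d+1},\dots,t_{2d})$. Since $b$ is even, $c_\Omega$ is the centroid. Let $y_0=\rho e_1$ and $\eta=e_1$. In \eqref{eq:jets}, the translations give $(e_i,0)$. The other fields have the form $q(y)y$, and their second components are $q(y_0)e_1+\rho\nabla q(y_0)$. For $\D^{\rm rad}$ these equal $e_1,\dots,e_d$. For $\D^{\rm sm}$ they tend to $e_1,\dots,e_d$ as $\rho\to1$, because $\zeta$ is even. In both cases the $2d$ vectors are independent for $\rho$ close to $1$.
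\end{proof}

\begin{theorem}[optimal D2E exponent on star domains]\label{thm:star}
Let $d\ge2$, $s\ge0$, and let $\D$ be either system. Put
\[
\gamma_E:=\frac{\min\{s+2,3\}}{2d}.
\]
There is a constant $\Lambda_0$ such that, for every fixed $A\ge0$ and $\epsilon>0$,
\begin{equation}\label{eq:starrate}
c_A\,(p\log 2p)^{-\gamma_E}\le\EDE(\Lambda_0p^A)\le C_\epsilon\,p^{-\gamma_E+\epsilon}.
\end{equation}
If $s\le1$, then $\EDE\gtrsim p^{-\gamma_E}$ with no bound on the predictions. For $d\in\{2,3\}$ and $\D=\D^{\rm sm}$, we have $\EDD\lesssim p^{-\gamma_D}$ with $\gamma_D>\gamma_E$. For $d=2$, $\gamma_D=2\gamma_E$ for all $s$.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem \ref{thm:phase} and Lemma \ref{lem:systems} when $s\le1$, and from Theorem \ref{thm:law} when $s>1$. The D2D bound is Theorem \ref{thm:d2d}. The upper bound in \eqref{eq:starrate} is proved in Appendix \ref{app:cross}.
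\end{proof}

\textbf{Pros and cons.} The advantage claimed for D2E is the regularity of its predictions. With $\D^{\rm sm}$, the D2D predictions of Theorem \ref{thm:d2d} are $C^k$ in $\Omega$, Lipschitz up to the boundary and linear in the source. For $d=2,3$ we have $\gamma_D\ge2/d$. By \eqref{eq:law}, a D2E model can then match the D2D rate only if $\log(\Lambda p)\gtrsim p^{1/3}$, whatever its deformation and branch nets. These are asymptotic worst-case statements. They are compatible with the similar test errors that \cite{xjt} reports for the two subframeworks at one network size.

\subsection{Other examples}

\subsubsection{Ellipsoids}

Let $\D[\Omega](y)=c+Ay$ on the unit ball, where $c$ is near $0$ and $A$ is symmetric and near $I$. Assumption \ref{ass:smooth} holds. Choose $y_0$ and $\eta$ linearly independent. As $\dot A$ runs over the symmetric matrices, the vectors $(\dot Ay_0,\dot A\eta)$ fill the hyperplane $\{(z,z'):\eta\cdot z=y_0\cdot z'\}$. Translations supply the remaining direction. So $m=2d$, and the square law already holds for ellipses. If the ellipsoids are centered, we still have $m=2d-1>d$.

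\subsubsection{Annular and centered domains}

The planar annular domains of \cite[Section 4.2.2]{xjt}, centered at the origin, use
\[
\D[\Omega](\rho\theta)=\big((2\rho-1)b^{\rm out}(\theta)+(2-2\rho)b^{\rm in}(\theta)\big)\theta,\qquad \tfrac12<\rho<1 .
\]
Perturb the standard annulus by adding $t_1+t_2\theta_1\theta_2$ to $b^{\rm out}$ and $t_3$ to $b^{\rm in}$. The fields have the form $q\theta$. At $y_0=\frac34e_1$ and $\eta=e_1$, the vectors \eqref{eq:jets} are $(qe_1,\nabla q)$, and they are independent. On this family the D2E exponent is at most $(s+2)/3$, while the D2D exponent is $(s+2)/2$.

For centered star domains with $\D^{\rm rad}$, the vectors \eqref{eq:jets} depend only on the value and the tangential gradient of the variation of $b$. Thus $m\le d$, and Theorem \ref{thm:phase} adds nothing to Lemma \ref{lem:single}. Theorem \ref{thm:law} still applies and limits the exponent of polynomially bounded models to $3/(2d)$.

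\section{Conclusions}\label{sec:conclusions}

Predicting in physical coordinates has two separate costs. The first comes from reading the source and writing the solution in different coordinates. For generic smooth deformations it squares the number of MIONet terms. The second comes from a rough boundary that moves through a fixed trunk space, and only exponentially large extensions remove it. In dimensions two and three, D2D with a smoothed deformation avoids both costs and gives regular predictions.

Some questions remain open. We do not know when Theorem \ref{thm:phase} is sharp for $d<m<2d$. Theorem \ref{thm:star} determines the exponent but not the logarithmic factors, and for $s>1$ it assumes polynomially bounded predictions. The cost of training is not addressed here.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:phase}}\label{app:phase}

\emph{1. The phase.} Put $x_0=\varphi_0(y_0)$, $\xi_0=\nabla\varphi_0(y_0)^T\eta$ and $z_0=(x_0,\xi_0)$. For $z=(x,\xi)$ near $z_0$, let
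\[
\Phi(t,z):=\xi\cdot\varphi_t^{-1}(x).
\]
Differentiating $\varphi_t(\varphi_t^{-1}(x))=x$ gives
\[
\partial_{t_i}\Phi(0,z)=-\eta'\cdot v_i(y),\qquad y=\varphi_0^{-1}(x),\quad \eta'=\nabla\varphi_0(y)^{-T}\xi .
\]
The map $z\mapsto(\eta',y)$ is a local diffeomorphism, and the gradients of $\eta'\cdot v_i(y)$ at $(\eta,y_0)$ are the vectors \eqref{eq:jets}. So $\partial_z\partial_t\Phi(0,z_0)$ has rank $m$. We can choose small balls $T\ni0$ and $Z\ni z_0$ on which
\begin{equation}\label{eq:nonstat}
|\nabla_z\Phi(t,z)-\nabla_z\Phi(t',z)|\gtrsim|t-t'|,\qquad |\nabla_x\Phi|\gtrsim1 .
\end{equation}

\emph{2. Oscillating sources.} Take a smooth cutoff $a$ with small support near $y_0$ and $a(y_0)=1$. Shrink $T$ if necessary, and keep $\xi$ close to $\xi_0$. For $\omega\ge1$, define
\[
\hat f_\xi(y):=a(y)e^{i\omega\xi\cdot y},\qquad f_{t,\xi}:=\hat f_\xi\circ\varphi_t^{-1}=(a\circ\varphi_t^{-1})e^{i\omega\Phi}\in C_c^\infty(\Omega_t).
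\]
Then $\norm{f_{t,\xi}}_{H^s}\le\mu:=C\omega^s$. The pulled-back source $\hat f_\xi$ does not depend on $t$.

With $q=|\nabla_x\Phi|^2$ and $\mathcal LA=-i(2\nabla_x\Phi\cdot\nabla_xA+A\Delta_x\Phi)$, we have
\[
-\Delta_x(Ae^{i\omega\Phi})=(\omega^2qA+\omega\mathcal LA-\Delta_xA)e^{i\omega\Phi}.
\]
Set $A_0=(a\circ\varphi_t^{-1})/q$, $A_1=-\mathcal LA_0/q$ and $A_2=(\Delta_xA_0-\mathcal LA_1)/q$. The function $\sum_{k=0}^2\omega^{-2-k}A_ke^{i\omega\Phi}$ has compact support in $\Omega_t$ and solves the equation up to a residual $O(\omega^{-3})$. The operators $G_{\Omega_t}$ are uniformly bounded on $L^2$, so
\begin{equation}\label{eq:wkb}
\norm{\omega^2G_{\Omega_t}f_{t,\xi}-A_0e^{i\omega\Phi}}_{L^2(\Omega_t)}\lesssim\omega^{-1}.
\end{equation}

\emph{3. Separation of variables.} Let a D2E model have error at most $\varepsilon$. Apply it to the real and imaginary parts of $f_{t,\xi}/\mu$, and put
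\[
F_t(x,\xi):=\mu\omega^2\sum_{j=1}^pg_j(\Omega_t)\big(\ell_j({\rm Re}\,\hat f_\xi/\mu)+i\,\ell_j({\rm Im}\,\hat f_\xi/\mu)\big)w_j(x).
\]
The functions $F_t$ span a complex space of dimension at most $p$. Take a smooth cutoff $\chi(z)$ with small support and $\chi(z_0)=1$, and let $k_t:=\chi A_0e^{i\omega\Phi(t,\cdot)}$. Integrating \eqref{eq:wkb} and the model error over $\xi$ gives
\begin{equation}\label{eq:kt}
\norm{k_t-\chi F_t}_{L^2(\R^{2d})}\lesssim\omega^{s+2}\varepsilon+\omega^{-1}.
\end{equation}

\emph{4. Almost orthogonality.} For $T$ small, $\norm{k_t}^2\ge2c_0>0$. By \eqref{eq:nonstat}, the phases $(\Phi(t,\cdot)-\Phi(t',\cdot))/|t-t'|$ have gradients bounded below, and they are bounded in every $C^k$. Repeated integration by parts yields
\[
|\ip{k_t}{k_{t'}}|\lesssim(\omega|t-t'|)^{-m-1}.
\]
Let $t$ run over $T\cap(Q/\omega)\mathbb Z^m$, with $Q$ a large constant. The off-diagonal row sums of the Gram matrix are then at most $c_0$, so all its eigenvalues are at least $c_0$. The grid has $N\asymp\omega^m$ points. By the Eckart--Young theorem, every space $Y$ of dimension at most $p$ satisfies $\sum_t\dist(k_t,Y)^2\ge c_0(N-p)$.

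Choose $\omega=C'p^{1/m}$, with $C'$ so large that $N\ge2p$ and the last term in \eqref{eq:kt} contributes at most $\sqrt{c_0/8}$. For some $t$ the left side of \eqref{eq:kt} is at least $\sqrt{c_0/2}$. Hence $\varepsilon\gtrsim\omega^{-s-2}$. \qed

\section{Proof of Theorem \ref{thm:d2d}}\label{app:d2d}

We show that the pulled-back solution operators share one sparsity pattern in a fixed wavelet basis. Standard interior and boundary estimates are taken from \cite{gt}.

\subsection*{A boundary layer estimate}

Write $\delta_\Omega=\dist(\cdot,\partial\Omega)$. The following lemma holds for all $d\ge2$.

\begin{lemma}\label{lem:layer}
If $w\in H_0^1(\Omega)$ and $\Delta w\in L^2(\Omega)$, then for all $t>0$,
\[
\int_{\{\delta_\Omega<t\}}w^2\lesssim t^3\norm{\Delta w}_{L^2(\Omega)}\norm{\nabla w}_{L^2(\Omega)} .
\]
The constant depends only on $V$ and the Lipschitz character of $\Omega$.
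\end{lemma}
\begin{proof}
Since $\norm w\lesssim\norm{\nabla w}\lesssim\norm{\Delta w}$, we may take $t$ small and use a partition of unity. This reduces the claim to a compactly supported $w$ on a Lipschitz epigraph. Extend $w$ by zero and put $w_t=w(\cdot-te_d)$, which is again in $H_0^1$ of the epigraph. Since $\norm{\nabla w_t}=\norm{\nabla w}$,
\[
\norm{\nabla(w-w_t)}^2=2\int\nabla w\cdot\nabla(w-w_t)=-2\int(w-w_t)\Delta w\le2t\norm{\Delta w}\norm{\nabla w}.
\]
On the strip of height $t$ above the graph, $w_t=0$. The Poincar\'e inequality on the vertical segments of this strip finishes the proof.
\end{proof}

\subsection*{The wavelet matrix}

Fix an integer $M\ge5$ with $M>s+2$. Let $\{\psi_\lambda\}$ be a compactly supported orthonormal wavelet basis of $L^2(\R^d)$ of class $C^{M+1}$ \cite{daub}. After a dilation, $\psi_\lambda$ has a scale $a_\lambda\in\{1,\frac12,\frac14,\dots\}$ and a support of diameter at most $a_\lambda/4$. If $a_\lambda<1$, it is orthogonal to polynomials of degree less than $M$. Moreover
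\begin{equation}\label{eq:normeq}
\norm g_{H^\sigma(\R^d)}^2\asymp\sum_\lambda a_\lambda^{-2\sigma}|\ip g{\psi_\lambda}|^2,\qquad|\sigma|<M .
\end{equation}
Rescale so that ${\rm diam}\,\Omega_0\le1$. In this appendix we keep only the wavelets whose support meets $\Omega_0$, and pick $x_\lambda\in\Omega_0\cap\supp\psi_\lambda$. Write $D=\D[\Omega]$ and $J=|\det\nabla D|$. The $k$-th derivatives of $J$ and $1/J$ are $O(\delta^{-k})$.

Under Assumption \ref{ass:regular} we may suppose $s\le1$, since $\gamma_D$ is constant for $s\ge1$. Under either assumption, $\hat f=f_\Omega\circ D$ is then bounded in $H^s(\Omega_0)$, by interpolation. With Stein's extension operator $\mathcal E$, set $\ell_\mu(\hat f)=\ip{\mathcal E\hat f}{\psi_\mu}$. Then
\begin{equation}\label{eq:input}
\sum_\mu a_\mu^{-2s}|\ell_\mu(\hat f)|^2\lesssim1 .
\end{equation}

For the output we use a second extension $\mathcal E'$. Under Assumption \ref{ass:regular} it is the extension by zero, and we put $\nu=\frac32$. Under Assumption \ref{ass:smooth} we put $\nu=M$ and use the usual reflection of order $M$. In collar coordinates it is $\mathcal E'v(x',-t)=\sum_{k=1}^{M+1}c_kv(x',t/k)$, multiplied by a cutoff in $t$. In both cases $\ip{\mathcal E'v}{\psi_\lambda}=\int_{\Omega_0}v\psi_\lambda^*$, where $\psi_\lambda^*$ is supported in $B(x_\lambda,a_\lambda)$ and $|\nabla^k\psi_\lambda^*|\lesssim a_\lambda^{-k-d/2}$ in $\Omega_0$ for $k\le M$. If $\supp\psi_\lambda\subset\Omega_0$, then $\psi_\lambda^*=\psi_\lambda$.

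With $G$ the Green function of $\Omega$, we obtain on $\Omega_0$
\begin{equation}\label{eq:matrix}
u_\Omega\circ D=\sum_{\lambda,\mu}g_{\lambda\mu}(\Omega)\ell_\mu(\hat f)\psi_\lambda,\qquad
g_{\lambda\mu}=\iint_{\Omega_0^2}\psi_\lambda^*(x)G(Dx,Dy)J(y)\psi_\mu(y)\,dx\,dy .
\end{equation}
Keeping any $p$ pairs $(\lambda,\mu)$ gives a D2D model with $p$ terms.

Each pair has a \emph{type} $(a,a',r,\alpha,\alpha')$. Here $a=a_\lambda$, $a'=a_\mu$, and $r$ is the least dyadic number that is at least $\max\{a,a',|x_\lambda-x_\mu|\}$. The number $\alpha$ is the least dyadic number that is at least $\min\{r,\max\{a,\delta(x_\lambda)\}\}$, and $\alpha'$ is defined likewise from $\mu$. Thus $a\le\alpha\le r\le1$ and
\begin{equation}\label{eq:depth}
\delta(x_\lambda)\le\alpha\ \text{ if }\alpha<r,\qquad \delta(x_\lambda)>\alpha/2\ \text{ if }\alpha>a .
\end{equation}

\begin{lemma}\label{lem:oneside}
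Let $Z$ be a ball with radius between $r/10$ and $10r$, and let $O=D(Z\cap\Omega_0)$. Let $I$ be a set of indices of scale $a$ that satisfy \eqref{eq:depth} and $B(x_\lambda,a)\subset\frac12Z$. Suppose that $v\in H^1(O)$ vanishes on $D(Z\cap\partial\Omega_0)$, and that $|\nabla^k((\Delta v)\circ D)|\le A\min\{\delta,r\}^{-k}$ for $k\le M$. Put $\mathcal N=\norm v_{L^2(O)}+Ar^{2+d/2}$. Then for $\Theta\in\{1,J\}$,
\begin{equation}\label{eq:oneside}
\Big(\sum_{\lambda\in I}\Big|\int_{\Omega_0}\Theta\,(v\circ D)\psi_\lambda\Big|^2\Big)^{1/2}\lesssim\Big(\frac a\alpha\Big)^M\Big(\frac\alpha r\Big)^{3/2}\mathcal N .
\end{equation}
If Assumption \ref{ass:smooth} holds and $|\nabla^k((\Delta v)\circ D)|\le Ar^{-k}$ for $k\le M$, then the numbers $\int_{\Omega_0}(v\circ D)\psi_\lambda^*$, $\lambda\in I$, have $\ell^2$ norm $\lesssim(a/r)^M\mathcal N$.
\end{lemma}
\begin{proof}
Let $\Sigma=\frac34Z\cap\Omega_0$ if $\alpha=r$, and $\Sigma=\frac34Z\cap\Omega_0\cap\{\delta\le2\alpha\}$ otherwise. Then $|\Sigma|\lesssim\alpha r^{d-1}$. Take a cutoff $\chi$ that equals $1$ on $D(\frac34Z\cap\Omega_0)$, is supported within a small multiple of $r$ from this set, and has $|\nabla^k\chi|\lesssim r^{-k}$. Caccioppoli's inequality gives $r\norm{\nabla(\chi v)}+r^2\norm{\Delta(\chi v)}\lesssim\mathcal N$. By Lemma \ref{lem:layer},
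\[
\norm{v\circ D}_{L^2(\Sigma)}\lesssim(\alpha/r)^{3/2}\mathcal N .
\]
If $a>\alpha/200$, Bessel's inequality now gives \eqref{eq:oneside}.

Otherwise $B_\lambda=B(x_\lambda,\alpha/100)$ lies in $\Sigma$, and $\delta\gtrsim\alpha$ on it. Interior estimates and the chain rule give
\[
\sup_{\frac12B_\lambda}|\nabla^M(\Theta\cdot v\circ D)|\lesssim\alpha^{-M}\big(\alpha^{-d/2}\norm{v\circ D}_{L^2(B_\lambda)}+\alpha^2A\big).
\]
By the vanishing moments, the coefficient is at most $Ca^{M+d/2}$ times this supremum. The balls $B_\lambda$ overlap $O((\alpha/a)^d)$ times. So the sum of squares is $\lesssim(a/\alpha)^{2M}(\norm{v\circ D}_{L^2(\Sigma)}^2+\alpha^4A^2|\Sigma|)$, which proves \eqref{eq:oneside}.

In the smooth case, boundary Schauder estimates give $|\nabla^k(v\circ D)|\lesssim r^{-k-d/2}\mathcal N$ on $\frac34Z\cap\Omega_0$ for $k\le M$. The reflection obeys the same bounds on $B(x_\lambda,a/4)$. Each of the $O((r/a)^d)$ coefficients is therefore $\lesssim(a/r)^{M+d/2}\mathcal N$.
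\end{proof}

\begin{lemma}\label{lem:green}
Let $d\in\{2,3\}$, $z\in\Omega_0$ and $r\le1$. There is a number $\bar G$, equal to zero unless $B(z,20r)\subset\Omega_0$, such that $|G(Dx,Dy)-\bar G|\lesssim r|x-y|^{1-d}$ for $x,y\in B(z,10r)\cap\Omega_0$.
\end{lemma}
\begin{proof}
For $d=3$, take $\bar G=0$. For $d=2$ we use
\begin{equation}\label{eq:planar}
G(x,y)=\tfrac1{2\pi}\log^+\big(\delta_\Omega(y)/|x-y|\big)+O(1).
\end{equation}
It gives the claim with $\bar G=\frac1{2\pi}\log(\delta(z)/r)$ if $B(z,20r)\subset\Omega_0$, and with $\bar G=0$ otherwise.

To check \eqref{eq:planar}, put $\rho=\delta_\Omega(y)$ and $H(x,x')=G(x,x')-\frac1{2\pi}\log(\rho/|x-x'|)$. This function is harmonic in each variable, and $H(\cdot,y)\ge0$ on $B(y,\rho)$. Let $F$ be the indicator of $B(y,\rho/2)$, normalized to have integral one. The mean value property and Hardy's inequality give $H(y,y)\le\ip{G_\Omega F}F\lesssim\norm{\delta_\Omega F}^2\lesssim1$. Harnack's inequality bounds $H(\cdot,y)$ on $B(y,\rho/2)$, and the maximum principle bounds $G(\cdot,y)$ outside this ball.
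\end{proof}

\begin{lemma}\label{lem:type}
The matrix formed by the entries $g_{\lambda\mu}$ of one type has operator norm
\[
\lesssim r^2\,\tau\tau',\qquad \tau=(a/\alpha)^M(\alpha/r)^\nu,\quad \tau'=(a'/\alpha')^M(\alpha'/r)^{3/2}.
\]
\end{lemma}
\begin{proof}
Group the points $x_\lambda$ and $x_\mu$ by the cubes of a grid of diameter $r/100$. Each cube interacts with $O(1)$ others, so it suffices to bound the Hilbert--Schmidt norm of the block of two cubes. Choose points $z,z'\in\Omega_0$ in these cubes and put $\Gamma=G-\bar G$, with $\bar G$ from Lemma \ref{lem:green}. If $\bar G\ne0$, then $\int\psi_\lambda^*=0$. So we may replace $G$ by $\Gamma$ in \eqref{eq:matrix}. Put
\[
v_\lambda(y)=\int\Gamma(Dx,y)\psi_\lambda^*(x)\,dx,\qquad\text{so that}\qquad g_{\lambda\mu}=\int J\,(v_\lambda\circ D)\psi_\mu .
\]

Suppose first that $a,a'\le r/100$. Then $|x_\lambda-x_\mu|>r/2$, and the balls $Z=B(z,r/10)$ and $Z'=B(z',r/10)$ are at distance at least $r/4$. On the corresponding set $O\times O'$, the function $\Gamma$ is harmonic in each variable and $|\Gamma|\lesssim r^{2-d}$. Apply Lemma \ref{lem:oneside} to each $v_\lambda$, and then to each $\Gamma(\cdot,y)$:
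\[
\sum_{\lambda,\mu}|g_{\lambda\mu}|^2\lesssim\tau'^2\int_{O'}\sum_\lambda|v_\lambda|^2\lesssim\tau^2\tau'^2\norm\Gamma_{L^2(O\times O')}^2\lesssim\tau^2\tau'^2r^4 .
\]

If $a>r/100$, then $\tau\asymp1$ and the block has $O(1)$ rows. Apply Lemma \ref{lem:oneside} to $v_\lambda$ with $Z=B(z,10r)$. Here $-(\Delta v_\lambda)\circ D=\psi_\lambda^*/J$, so $A\lesssim r^{-d/2}$. Lemma \ref{lem:green} gives $|v_\lambda|\lesssim r^{2-d/2}$ on $O$. Thus $\mathcal N\lesssim r^2$, as required. If $a'>r/100$, argue in the same way with $v(x)=\int\Gamma(x,Dy)J(y)\psi_\mu(y)\,dy$, for which $-(\Delta v)\circ D=\psi_\mu$.
\end{proof}

\subsection*{Selection of the terms}

Index the types by nonnegative integers $n=(n_1,\dots,n_5)$, where
\[
r=2^{-n_1},\quad \alpha=r2^{-n_2},\quad \alpha'=r2^{-n_3},\quad a=\alpha2^{-n_4},\quad a'=\alpha'2^{-n_5}.
\]
By \eqref{eq:input} and Lemma \ref{lem:type}, discarding one type costs an error $O(2^{-\mathbf A\cdot n})$, with
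\[
\mathbf A=(s+2,\ \nu,\ s+\tfrac32,\ M,\ M).
\]
A grid cube contains $O(\alpha r^{d-1}a^{-d})$ of the relevant points $x_\lambda$, and similarly for $x_\mu$. A type with $n_2=n_3=0$ therefore has $O(2^{d(n_1+n_4+n_5)})$ pairs. Any other type involves only the $O(r^{1-d})$ cubes near the boundary, and has $O(2^{(d-1)(n_1+n_2+n_3)+d(n_4+n_5)})$ pairs.

Treat these two families separately, using only the coordinates $1,4,5$ for the first. Write the number of pairs as $O(2^{\mathbf B\cdot n})$, and let $\gamma$ be the exponent claimed in the theorem. For $d\le3$ we have $(s+\frac32)/(d-1)>(s+2)/d$. Hence all ratios $\mathbf A_i/\mathbf B_i$ are at least $\gamma$, and equality is possible only at $i_0=1$ in the first family and at $i_0=2$ in the second.

Choose $\mathbf C_{i_0}=\mathbf B_{i_0}$, and $\mathbf B_i<\mathbf C_i<\mathbf A_i/\gamma$ for $i\ne i_0$. Keep the types with $\mathbf C\cdot n\le\log_2p$. Summing first over $n_{i_0}$ gives
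\[
\sum_{\rm kept}2^{\mathbf B\cdot n}\lesssim p,\qquad \sum_{\rm discarded}2^{-\mathbf A\cdot n}\lesssim p^{-\gamma}.
\]
The selection does not depend on $\Omega$. Replacing $p$ by a fixed fraction of $p$ completes the proof. \qed

\section{Proof of the lower bound in Theorem \ref{thm:law}}\label{app:lower}

The first term comes from Lemma \ref{lem:single}. For the others we take $f\equiv1$, which changes the error and $\Lambda$ only by a constant factor. We store $h^{1-d}$ bits in the boundary of each of $h^{-1}$ nested domains, up to constants, and recover most of the bits from the sum of the predictions.

\emph{1. Dented balls.} Fix a small $\kappa\in(0,\frac12]$. Let $Q$ be a large constant, chosen below, and let $h$ be small. Choose $\theta_1,\dots,\theta_N\in S$ with $N\asymp(Qh)^{1-d}$, such that the $2N$ points $\pm\theta_i$ are $Qh$-separated. Put
\[
n=\lfloor1/(2Qh)\rfloor,\qquad R_k=1+kQh,\qquad y_{ki}=(R_k-h)\theta_i\qquad(1\le k\le n).
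\]
For $\sigma_k\in\{0,1\}^N$, form $\Omega_k$ from $B(0,R_k)$ as follows. For each $i$ with $\sigma_{ki}=1$, remove the cone
\[
\mathcal C_{ki}=\{x:\ (x-y_{ki})\cdot\theta_i\ge\kappa|x-y_{ki}|\}
\]
and its reflection $-\mathcal C_{ki}$. The part of $\mathcal C_{ki}$ inside the ball lies within $h/\kappa$ of $y_{ki}$, so the dents are disjoint. The boundary function of $\Omega_k$ is even, takes values in $[R_k-h,R_k]$, and has Lipschitz constant $O(\kappa+h/\kappa)$. Thus $\Omega_k$ belongs to $U$ and has centroid $0$.

Let $u_k=G_{\Omega_k}1$. By the maximum principle,
\begin{equation}\label{eq:torsion}
u_k=\frac{R_k^2-|x|^2}{2d}-v_k,\qquad \Delta v_k=0,\quad 0\le v_k\le h .
\end{equation}

\emph{2. Detecting a dent.} Drop the indices of $y_{ki}$ and $\theta_i$, and suppose $\sigma_{ki}=1$. There are $c_1,C_1>0$ and $\beta\in(0,1)$, independent of $Q$ and $h$, such that
\begin{align}
u_k&\ge c_1h&&\text{on }\{h/8\le|x-y|\le h/2,\ (x-y)\cdot\theta\le0\},\label{eq:side}\\
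u_k&\le C_1h(|x-y|/h)^\beta&&\text{on }\Omega_k\cap B(y,h/2).\label{eq:tip}
\end{align}
For \eqref{eq:side}, comparison with the ball $B(0,R_k-h)$ gives $u_k\gtrsim h$ on $B(y-h\theta/4,h/8)$. The half shell in \eqref{eq:side} is connected and at distance $\gtrsim h$ from $\partial\Omega_k$. Since $u_k$ is nonnegative and superharmonic, the mean value inequality carries the bound along a chain of $O(1)$ balls.

For \eqref{eq:tip}, take the positive homogeneous harmonic function outside the narrower cone $\{(x-y)\cdot\theta\ge\frac34|x-y|\}$ that vanishes on its boundary. Its degree is some $\beta\in(0,1)$, and it is $\asymp|x-y|^\beta$ outside $\mathcal C_{ki}$. Multiplied by $Ch^{1-\beta}$, it dominates the harmonic function $u_k+|x-y|^2/(2d)$ on the boundary of $\Omega_k\cap B(y,h/2)$, and hence inside.

Fix $\rho\le1/24$ with $C_1(3\rho)^\beta\le c_1/2$. Let $\tau\perp\theta$ be a unit vector and $x^*=y-2\rho h\theta$. Writing $[w]_x$ for the average of $w$ over $B(x,\rho h)$, define
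\[
\phi_{ki}(w):=\tfrac12[w]_{x^*+h\tau/4}+\tfrac12[w]_{x^*-h\tau/4}-[w]_{x^*}.
\]
All the balls used here are disjoint, and those with index $k$ lie in $\Omega_l$ for every $l\ge k$. Therefore
\begin{equation}\label{eq:bessel}
\sum_{k\le l}\sum_i|\phi_{ki}(w)|^2\lesssim h^{-d}\norm w_{L^2(\Omega_l)}^2 .
\end{equation}

If $\sigma_{ki}=1$, then $\phi_{ki}(u_k)\ge c_1h/2$ by \eqref{eq:side} and \eqref{eq:tip}. If $\sigma_{ki}=0$, there is no dent within $Qh/4$ of $R_k\theta_i$, and $v_k$ vanishes on that part of the sphere. An exterior ball barrier at scale $Qh$ gives $v_k\lesssim h/Q$ on $B(y,h/2)$. So $|\phi_{ki}(u_k)|\lesssim h/Q+h^2$.

For $l>k$, the balls are at distance at least $(l-k)Qh/2$ from $\partial\Omega_l$. Since $\phi_{ki}$ is a second difference, \eqref{eq:torsion} and the interior estimate for $\nabla^2v_l$ give
\[
|\phi_{ki}(u_l)|\lesssim h^2+hQ^{-2}(l-k)^{-2}.
\]
The sum over $l>k$ is $O(h/Q)$. Put $c_2=c_1/8$ and fix $Q$ large. For every choice of the bits,
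\begin{equation}\label{eq:signal}
\sum_{l\ge k}\phi_{ki}(u_l)\ \begin{cases}\ge3c_2h&\text{if }\sigma_{ki}=1,\\ \le c_2h&\text{if }\sigma_{ki}=0.\end{cases}
\end{equation}
The same alternative holds for the single term $\phi_{ki}(u_k)$.

Now let $\varepsilon=c_3h^{3/2}$ with $c_3$ small, and suppose that a space $Y$ of dimension at most $p$ achieves the error $\varepsilon$. For each $k$ and $\sigma_k$, fix $w_k\in Y$ with $\norm{w_k}_{L^2(V)}\le\Lambda$ and $\norm{w_k-u_k}_{L^2(\Omega_k)}\le\varepsilon$.

\emph{3. One layer.} Choose $e^{cN}$ words $\sigma_1$ at mutual Hamming distance at least $N/4$. The vectors $(\phi_{1i}(u_1))_i\in\R^N$ have length $O(h\sqrt N)$ and mutual distance at least $c_2h\sqrt N$. By \eqref{eq:bessel}, each lies within $Ch^{-d/2}\varepsilon\le c_2h\sqrt N/4$ of a fixed space of dimension at most $p$. Project onto that space and compare volumes. This gives $e^{cN}\le C^p$, that is, $h^{1-d}\lesssim p$. The inequality fails when $h$ is a small multiple of $p^{-1/(d-1)}$. This proves the third term of \eqref{eq:law}, with no use of $\Lambda$.

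\emph{4. All layers.} Let $\Lambda<\infty$, and let the $\sigma_{ki}$ be independent fair bits. The sum $w=\sum_kw_k$ lies in the ball of radius $n\Lambda$ in $Y$. Round it to a point $\tilde w$ of a fixed $\varepsilon$-net of this ball, with at most $(1+2n\Lambda/\varepsilon)^p$ points. Put $r_l=w_l-u_l$ and
\[
X_{ki}:=\phi_{ki}\Big(\tilde w-\sum_{l<k}w_l\Big)-\sum_{l\ge k}\mathbb E\,\phi_{ki}(r_l).
\]
This is a function of $\tilde w$ and $\sigma_1,\dots,\sigma_{k-1}$. It differs from the sum in \eqref{eq:signal} by
\[
Z_{ki}=\phi_{ki}(\tilde w-w)+\sum_{l\ge k}\big(\phi_{ki}(r_l)-\mathbb E\,\phi_{ki}(r_l)\big).
\]
The terms of the last sum are independent and centered. So \eqref{eq:bessel} gives
\[
\sum_{k,i}\mathbb E\,Z_{ki}^2\lesssim nh^{-d}\varepsilon^2\lesssim c_3^2\,nNh^2 .
\]
Guess that $\sigma_{ki}=1$ exactly when $X_{ki}>2c_2h$. A wrong guess requires $|Z_{ki}|\ge c_2h$. For $c_3$ small, the error probability averaged over $(k,i)$ is therefore at most $1/10$.

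Let $\mathsf H$ denote entropy in bits. The binary entropy function is concave, and its value at $1/10$ is less than $1/2$. The chain rule and Fano's inequality \cite{ct} give
\[
nN=\mathsf H(\sigma)\le\mathsf H(\tilde w)+\sum_{k,i}\mathsf H(\sigma_{ki}\mid\tilde w,\sigma_1,\dots,\sigma_{k-1})\le p\log_2\Big(1+\frac{2n\Lambda}\varepsilon\Big)+\frac{nN}2 .
\]
Thus $h^{-d}\lesssim p\log(\Lambda/h)$. For $h=c_4(p\log(\Lambda p))^{-1/d}$ this implies $c_4^{-d}\lesssim1+\log(1/c_4)$, which is false for small $c_4$. This proves the middle term of \eqref{eq:law}. \qed

\section{Proof of the upper bound in Theorem \ref{thm:law}}\label{app:upper}

We may assume $\Lambda<\infty$, since $\Lambda=\Lambda_0e^p$ already makes the middle term negligible. It suffices to construct, for $\Lambda\ge2$, a space of dimension $O(p)$ with approximants of norm $O(\Lambda)$. Choose dyadic numbers $h\le h_0\le\frac12$ with
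\[
h_0\asymp p^{-1/d},\qquad h\asymp\max\{(p\log(\Lambda p))^{-1/d},\ p^{-1/(d-1)}\}.
\]
We will reach the error $O(h_0^{s+2}+h^{3/2})$. We first approximate with wavelets adapted to $\Omega$, and then merge many wavelets into one trunk function.

\emph{1. An approximation adapted to $\Omega$.} Use the full wavelet basis of Appendix \ref{app:d2d}, with $x_\lambda\in\supp\psi_\lambda$ and $\delta_\lambda=\delta_\Omega(x_\lambda)$. Extend $u=u_\Omega$ by zero. On $\Omega$, write $u=u_1+u_2$. Here $u_1$ is a cut-off Newton potential of a compactly supported extension of $f_\Omega$, so that $\norm{u_1}_{H^{s+2}(\R^d)}\lesssim1$ and $u_2$ is harmonic in $\Omega$.

Fix a scale $a<1$. By Lemma \ref{lem:layer}, the coefficients of $u$ with $\delta_\lambda\le4a$ have $\ell^2$ norm $O(a^{3/2})$. Every other nonzero coefficient has $\supp\psi_\lambda\subset\Omega$, and equals $\ip{u_1}{\psi_\lambda}+\ip{u_2}{\psi_\lambda}$. For these indices and dyadic $\alpha\ge4a$,
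\begin{equation}\label{eq:harm}
\sum_{a_\lambda=a,\ \alpha<\delta_\lambda\le2\alpha}|\ip{u_2}{\psi_\lambda}|^2\lesssim(a/\alpha)^{2M}\alpha^3 .
\end{equation}
To see this, let $B_\lambda=B(x_\lambda,\alpha/2)$, and add to $u_2$ the best affine approximation of $u_1$ on $B_\lambda$. The interior estimate for harmonic functions gives
\[
\sup_{\frac12B_\lambda}|\nabla^Mu_2|\lesssim\alpha^{-M-d/2}\big(\norm u_{L^2(B_\lambda)}+\alpha^2\norm{\nabla^2u_1}_{L^2(B_\lambda)}\big).
\]
Now use the vanishing moments, the overlap bound $O((\alpha/a)^d)$ and Lemma \ref{lem:layer}. In particular, all the coefficients of $u$ at scale $a$ together have $\ell^2$ norm $O(a^{3/2})$.

Keep all terms with $a\ge h_0$. They lie in a fixed space of dimension $O(p)$. For $h\le a<h_0$, keep the nonzero terms with
\[
\delta_\lambda\le\rho_a:=4a(a/h)^{1/2},
\]
and call them boundary terms. Discard the rest. By \eqref{eq:normeq}, \eqref{eq:harm} and $M\ge5$, the error is
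\[
\lesssim h_0^{s+2}+\sum_{a<h}a^{3/2}+\sum_{a\ge h}a^{3/2}(a/h)^{-7/4}\lesssim h_0^{s+2}+h^{3/2}.
\]

\emph{2. Outward directions.} The function $q(x)=|x|/b(x/|x|)$ is positively homogeneous and uniformly Lipschitz, and $\Omega=c_\Omega+\{q<1\}$. For a boundary point $z=c_\Omega+b(\theta)\theta$, we have $q(z-c_\Omega+t\theta)\ge1+t/2$. Hence there is $c_0>0$ such that
\begin{equation}\label{eq:outward}
\dist(z+te,\Omega)\ge c_0t\qquad\text{for all }t\ge0\text{ and all }e\in S\text{ with }|e-\theta|\le c_0 .
\end{equation}
Fix a finite set of integer vectors whose directions are $c_0$-dense in $S$.

\emph{3. A fixed trunk space.} Fix one of these directions $e$ and a scale $h\le a<h_0$. The wavelets of scale $a$ are invariant under a lattice of translations. Choose a vector $\tau$ of this lattice with direction $e$ and $3\rho_a/c_0\le|\tau|\lesssim\rho_a$. Put
\[
R=2(a/h)^2,\qquad n=1+\lfloor\log(\Lambda/a)/\log R\rfloor .
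\]
Split each orbit of wavelets under translation by $\tau$ into windows of $n$ consecutive members. To the window that starts at $\psi$, attach the single function
\[
\Psi=\sum_{k=0}^{n-1}R^k\,\psi(\cdot-k\tau).
\]
There are $O(|\tau|a^{-d})$ orbits that meet $V$, and hence $O(a^{-d}/n+\rho_aa^{-d})$ windows that meet $V$. Since $\log(\Lambda/a)\gtrsim\log(\Lambda p)$, their total number over all scales and directions is
\[
\lesssim\sum_{a\ge h}\Big(\frac{a^{-d}\log(2a/h)}{\log(\Lambda p)}+a^{1-d}(a/h)^{1/2}\Big)\lesssim\frac{h^{-d}}{\log(\Lambda p)}+h^{1-d}\lesssim p .
\]
Let $Y$ be spanned by the restrictions to $V$ of these functions and of the wavelets with $a\ge h_0$. This space does not depend on $\Omega$.

\emph{4. The approximant.} For a boundary term $\psi_\lambda$, let $z\in\partial\Omega$ be nearest to $x_\lambda$, and choose one of the fixed directions $e$ as in \eqref{eq:outward}. If $\psi_\lambda$ has position $k_\lambda$ in its window, replace it by
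\[
R^{-k_\lambda}\Psi=\sum_{k=-k_\lambda}^{n-1-k_\lambda}R^k\,\psi_\lambda(\cdot-k\tau).
\]
For one scale and one direction, the sum $S_0$ of the boundary terms becomes $\sum_{|k|<n}R^kS_k$. Each $S_k$ is the translate by $k\tau$ of a partial sum of $S_0$, so $\norm{S_k}_{L^2}\lesssim a^{3/2}$.

Since $\supp\psi_\lambda\subset B(z,2\rho_a)$, \eqref{eq:outward} shows that $S_k=0$ on $\Omega$ for $k\ge1$. The terms with $k\le-1$ add an error $O(a^{3/2}/R)=O(h^{3/2}(h/a)^{1/2})$, and these errors sum to $O(h^{3/2})$. Finally,
\[
\Big\lVert\sum_kR^kS_k\Big\rVert_{L^2}\lesssim R^{n-1}a^{3/2}\le\Lambda a^{1/2}.
\]
Summing over the scales, the approximant has norm $O(\Lambda)$. \qed

\section{Proof of the upper bound in Theorem \ref{thm:star}}\label{app:cross}

We use a hyperbolic cross truncation, as Feischl and Peterseim \cite{fp} do for expected solution operators. We also need the following regularity theorem \cite{savare,jk}. On a bounded Lipschitz domain and for $0<\vartheta<\frac12$, the operator $G_\Omega$, preceded by restriction and followed by extension by zero, maps $H^{-1+\vartheta}(\R^d)$ to $H^{1+\vartheta}(\R^d)$. Its norm depends only on $\vartheta$, the diameter and the Lipschitz character. By symmetry it also maps $H^{-1-\vartheta}(\R^d)$ to $H^{\sigma}(\R^d)$, where $\sigma=1-\vartheta$.

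Extend $D=\D[\Omega]$ by $c_\Omega+b(\theta)x$ for $|x|\ge1$. It is then uniformly bi-Lipschitz on $\R^d$, so composition with $D$ is bounded on $H^\sigma(\R^d)$. Its Jacobian $J$ is bounded, and $|\nabla J|\lesssim1/\varrho$ with $\varrho(x)=\dist(x,\{0\}\cup S)$. Hence
\[
\int\frac{|J(x)-J(y)|^2}{|x-y|^{d+2\sigma}}\,dy\lesssim\varrho(x)^{-2\sigma}.
\]
If $v$ vanishes outside the unit ball, then $\int|v|^2\varrho^{-2\sigma}\lesssim\norm v_{H^\sigma(\R^d)}^2$. At the origin this is the fractional Hardy inequality, valid because $\sigma<d/2$. At the sphere it follows from the part of the Gagliardo seminorm with one point outside the ball. Therefore $\norm{Jv}_{H^\sigma}\lesssim\norm v_{H^\sigma}$ for such $v$.

The operator $Tg=G_\Omega(g\circ D^{-1})$ has adjoint $T^*\phi=J\cdot(G_\Omega\phi)\circ D$. By the above, $T^*$ maps $H^{-1-\vartheta}(\R^d)$ to $H^{1-\vartheta}(\R^d)$. So $T$ maps $H^{-1+\vartheta}(\R^d)$ to $H^{1+\vartheta}(\R^d)$, uniformly in $\Omega$.

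Let $s_1=\min\{s,1\}$, and let $g$ be Stein's extension of $f_\Omega\circ D$ from the unit ball. Then $\norm g_{H^{s_1}}\lesssim1$ and $Tg=u_\Omega$. If $\Pi_j$ is the projection onto the wavelets of scale $2^{-j}$, then \eqref{eq:normeq} gives
\[
\norm{\Pi_jT\Pi_kg}_{L^2}\lesssim2^{-j(1+\vartheta)-k(1-\vartheta+s_1)}\le2^{-(j+k)(1+s_1/2-\epsilon)},
\]
provided $|\vartheta-s_1/2|\le\epsilon$, with $\epsilon$ small. Each block involves $O(2^{d(j+k)})$ fixed pairs of wavelets. Keeping the blocks with $j+k\le n$ gives a D2E model with $O(n2^{dn})$ terms and error $O(n2^{-n(1+s_1/2-\epsilon)})$ in $L^2(V)$. Since $(1+s_1/2)/d=\gamma_E$, this is the claimed rate.

Finally, take $\Lambda_0\ge2\sup_{K_s}\norm{u_\Omega}_{L^2}$. If the error in $L^2(V)$ is at most $\Lambda_0/2$, the predictions are bounded by $\Lambda_0$. Otherwise the zero model satisfies the same error bound. \qed

\begin{thebibliography}{99}
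\small
\bibitem{ah} B. Adcock and D. Huybrechs. Frames and numerical approximation. \emph{SIAM Rev.}, 61, 2019.
\bibitem{bcr} G. Beylkin, R. Coifman, and V. Rokhlin. Fast wavelet transforms and numerical algorithms I. \emph{Comm. Pure Appl. Math.}, 44, 1991.
\bibitem{ct} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem{dd} S. Dahlke and R. A. DeVore. Besov regularity for elliptic boundary value problems. \emph{Comm. Partial Differential Equations}, 22, 1997.
\bibitem{dhs} W. Dahmen, H. Harbrecht, and R. Schneider. Compression techniques for boundary integral equations: asymptotically optimal complexity estimates. \emph{SIAM J. Numer. Anal.}, 43, 2006.
\bibitem{daub} I. Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.
\bibitem{ez} B. Engquist and H. Zhao. Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit. \emph{Comm. Pure Appl. Math.}, 71, 2018.
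\bibitem{eor} C. Engwer, M. Ohlberger, and L. Renelt. Sectional Kolmogorov $N$-widths for parameter-dependent function spaces: a general framework with application to parametrized Friedrichs' systems. arXiv:2507.00678, 2025.
\bibitem{fp} M. Feischl and D. Peterseim. Sparse compression of expected solution operators. arXiv:1807.01741, 2018.
\bibitem{gt} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{han} M. Han, D. Z. Huang, Y. Wang, Y. Zhang, and J. Zhou. Geometric generalization of neural operators from a kernel integral perspective. arXiv:2602.01498, 2026.
\bibitem{hs} H. Harbrecht and C. Schwab. Neural shape operator surrogates: expression rate bounds. arXiv:2604.18012, 2026.
\bibitem{hormander} L. H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Ark. Mat.}, 11, 1973.
\bibitem{him} J. Hu and P. Jin. A hybrid iterative method based on MIONet for PDEs: theory and numerical examples. arXiv:2402.07156, 2024.
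\bibitem{jk} D. Jerison and C. E. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. \emph{J. Funct. Anal.}, 130, 1995.
\bibitem{mionet} P. Jin, S. Meng, and L. Lu. MIONet: learning multiple-input operators via tensor product. \emph{SIAM J. Sci. Comput.}, 44, 2022.
\bibitem{kbr} E. N. Karatzas, F. Ballarin, and G. Rozza. Projection-based reduced order models for a cut finite element method in parametrized domains. arXiv:1901.03846, 2019.
\bibitem{kp} C. E. Kenig and J. Pipher. The Dirichlet problem for elliptic equations with drift terms. \emph{Publ. Mat.}, 45, 2001.
\bibitem{lmk} S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. \emph{Trans. Math. Appl.}, 6, 2022.
\bibitem{ls} S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
\bibitem{geofno} Z. Li, D. Z. Huang, B. Liu, and A. Anandkumar. Fourier neural operator with learned deformations for PDEs on general geometries. \emph{J. Mach. Learn. Res.}, 24, 2023.
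\bibitem{deeponet} L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3, 2021.
\bibitem{ptk} R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.}, 53, 2011.
\bibitem{savare} G. Savar\'e. Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.}, 152, 1998.
\bibitem{ws} A. Weihs and H. Schaeffer. Multiple neural operators achieve near-optimal rates for multi-task learning. arXiv:2605.22724, 2026.
\bibitem{xjt} S. Xiao, P. Jin, and Y. Tang. A deformation-based framework for learning solution mappings of PDEs defined on varying domains. arXiv:2412.01379, 2024.
\bibitem{xjt0} S. Xiao, P. Jin, and Y. Tang. Learning solution operators of PDEs defined on varying domains via MIONet. arXiv:2402.15097, 2024.
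\bibitem{dimon} M. Yin, N. Charon, R. Brody, L. Lu, N. Trayanova, and M. Maggioni. DIMON: learning solution operators of partial differential equations on a diffeomorphic family of domains. arXiv:2402.07250, 2024.
\end{thebibliography}

\end{document}
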